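\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\BI}{\ensuremath{\mathtt{BI}}}
\newcommand{\LBI}{\ensuremath{\mathtt{LBI}}}
\newcommand{\LBIZ}{\ensuremath{\mathtt{LBIZ}}}
\newcommand{\wand}{\mathbin{-\!\!*}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\dep}{\mathrm{dp}}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\fac}[1]{\langle #1\rangle}
\newcommand{\Pat}{\mathcal{P}}

\begin{document}
\title{Unbounded Nesting and Structural Contraction in BI Sequent Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Arisaka observed that the cut-free {\BI} sequent calculus {\LBI} must contract
structures, and not only formulas. We show that no computable function of the
size of the end sequent bounds how deeply the contracted structures must be
nested. With cut allowed, no computable function bounds the depth of
derivations either. Here additive connectives add no depth, a multiplicative
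implication adds one level, and so does a multiplicative conjunction of any
length. Both results hold for end sequents of depth two. The second passes to
every calculus given by finitely many rule schemata derivable in \BI.
\end{abstract}

\section{Introduction}
The logic of bunched implications {\BI} \cite{OP} joins intuitionistic logic
and multiplicative intuitionistic linear logic in one system. Each of the two
has a sequent calculus with flat antecedents. Their combination uses trees, in
which additive and multiplicative layers alternate, and it lets contraction
copy any subtree. We ask how much of this nesting is needed. It turns out that
the amount cannot be bounded computably, even for end sequents with almost no
nesting of their own.

\subsection{Logic \BI}
{\BI} has the additive connectives $\top,\bot,\wedge,\vee,\supset$ and the
multiplicative connectives $\I,*,\wand$. In its sequent calculus {\LBI}
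\cite{Pym}, antecedents are built with ``;'', read as $\wedge$, and ``,'', read
as $*$. Only ``;'' admits weakening and contraction. The \emph{nesting} of a
structure is the largest number of multiplicative layers along a branch. Thus
$F_1,\dots,F_n$ has nesting one for every $n\ge2$, while $((F_1,F_2);F_3),F_4$
has nesting two. \emph{Depth} counts layers inside the formulas as well, so it
cannot be lowered by packing a structure into a formula.

\subsection{Research problems and contributions}
Arisaka's calculus {\LBIZ} \cite{Ari} has no explicit structural rules, but its
two left implication rules copy a whole structure into a premise. He justifies
this by showing that contraction of formulas is too weak for cut-free {\LBI}
\cite[Observation~1]{Ari}. In both of his examples, however, it is enough to
copy a structure of nesting one. Two improvements therefore remain conceivable.
One could restrict contraction to structures of small nesting. More
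ambitiously, one could redesign the calculus, perhaps allowing cuts, so that
shallow sequents have shallow derivations.

Galatos, Jipsen, Knudstorp and Ramanayake \cite{GJKR} recently proved {\BI}
undecidable. This refutes earlier attempts to bound the bunches in a proof
search \cite{Ram,GDP}, but it excludes neither improvement. A single layer can
be arbitrarily wide, so bounded depth still leaves an infinite search space.
Propositional linear logic, for instance, is undecidable \cite{LMSS} and yet
has a cut-free calculus of flat sequents.

We exclude both improvements. For every computable $f$ we obtain a derivable
sequent $D$ of depth two such that (Theorem~\ref{thm:main}):
\begin{enumerate}
\item every \LBI-derivation of $D$, even with cuts, has depth greater than
$f(|D|)$;
\item every cut-free \LBI-derivation of $D$ contracts a structure of nesting
greater than $f(|D|)$.
\end{enumerate}
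We also give explicit sequents of depth two and size $O(d^4)$ for which the
least depth, and the least nesting of contraction, are $\Theta(d)$
(Theorem~\ref{thm:explicit}). The first bound extends to Boolean {\BI} and to
all calculi with finitely many derivable rule schemata. Consequently no complete
calculus of that kind has both the subformula property and bounded nesting.

The sequents say that a set of tiles cannot cover the plane. To show that their
derivations are deep, we refute them in a finite model whose product is not
associative, but in which shallow formulas cannot detect this. The main
difficulty is that one layer may have arbitrarily many factors, and so might
relate arbitrarily distant tiles. We design the product so that long products
carry no information.

\subsection{Structure of the remaining sections}
Section~2 fixes the calculus and the two measures. Section~3 defines the
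sequents and derives them. Section~4 builds the model and proves the lower
bounds. Section~5 compares the results with earlier work. The longer case
analyses are in the appendices.

\section{BI Proof Theory - Preliminaries}
\begin{definition}[Formulas, structures and sequents]
Formulas $F,G,H$ are built from variables and $\top,\bot,\I$ with
$\wedge,\vee,\supset,*,\wand$. We write $\neg F$ for $F\supset\bot$. Structures
are given by $\Gamma::=F\mid\Gamma;\Gamma\mid\Gamma,\Gamma$, where ``;'' and
``,'' are associative and commutative. The formulas of a structure are its
leaves. A context $\Gamma(-)$ is a structure with one hole. A sequent $D$ has
the form $\Gamma\vdash F$, and $|D|$ is its number of symbols.
\end{definition}
We use the version of {\LBI} given in \cite{Ari}, shown in
Figure~\ref{fig:lbi}. A derivation may use Cut unless it is called cut-free. An
instance of Ctr \emph{contracts} the structure $\Delta$.

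\begin{figure}[t]
\small
\begin{gather*}
\frac{}{F\vdash F}\,\mathrm{id}\qquad
\frac{}{\Gamma(\bot)\vdash H}\,\bot L\qquad
\frac{}{\Gamma\vdash\top}\,\top R\qquad
\frac{\Delta\vdash G\quad\Gamma(G)\vdash H}{\Gamma(\Delta)\vdash H}\,\mathrm{Cut}
\\[4pt]
\frac{\Gamma(F;G)\vdash H}{\Gamma(F\wedge G)\vdash H}\,{\wedge}L\qquad
\frac{\Gamma\vdash F\quad\Gamma\vdash G}{\Gamma\vdash F\wedge G}\,{\wedge}R\qquad
\frac{\Gamma(F)\vdash H\quad\Gamma(G)\vdash H}{\Gamma(F\vee G)\vdash H}\,{\vee}L
\\[4pt]
\frac{\Gamma\vdash F_i}{\Gamma\vdash F_1\vee F_2}\,{\vee}R\qquad
\frac{\Delta\vdash F\quad\Gamma(\Delta;G)\vdash H}
     {\Gamma(\Delta;F\supset G)\vdash H}\,{\supset}L\qquad
\frac{\Gamma;F\vdash G}{\Gamma\vdash F\supset G}\,{\supset}R
\\[4pt]
\frac{\Gamma(F,G)\vdash H}{\Gamma(F*G)\vdash H}\,{*}L\qquad
\frac{\Gamma\vdash F\quad\Delta\vdash G}{\Gamma,\Delta\vdash F*G}\,{*}R\qquad
\frac{\Delta\vdash F\quad\Gamma(G)\vdash H}
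     {\Gamma(\Delta,F\wand G)\vdash H}\,{\wand}L
\\[4pt]
\frac{\Gamma,F\vdash G}{\Gamma\vdash F\wand G}\,{\wand}R\qquad
\frac{\Gamma(\Delta)\vdash H}{\Gamma(\Delta;\Sigma)\vdash H}\,\mathrm{Wk}\qquad
\frac{\Gamma(\Delta;\Delta)\vdash H}{\Gamma(\Delta)\vdash H}\,\mathrm{Ctr}
\\[4pt]
\frac{\Gamma(\Delta;\top)\vdash H}{\Gamma(\Delta)\vdash H}\,\mathrm{EqAnt}_1\qquad
\frac{\Gamma(\Delta,\I)\vdash H}{\Gamma(\Delta)\vdash H}\,\mathrm{EqAnt}_2
\end{gather*}
\caption{The calculus \LBI. The two EqAnt rules apply in both directions. The
axiom $\I\vdash\I$ is an instance of id.}
\label{fig:lbi}
\end{figure}

\begin{definition}[Depth and nesting]
The \emph{factors} of $F*G$ are those of $F$ together with those of $G$. Any
other formula is its own only factor. Variables and constants have \emph{depth}
$0$, and
\begin{align*}
\dep(F\bullet G)&=\max(\dep(F),\dep(G))
   \quad\text{for }\bullet\in\{\wedge,\vee,\supset\},\\
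\dep(F\wand G)&=1+\max(\dep(F),\dep(G)),\\
\dep(F*G)&=1+\max\{\dep(H): H\text{ is a factor of }F*G\}.
\end{align*}
The depth of a structure $\Gamma$ is that of the formula $\widehat\Gamma$
obtained by reading ``;'' as $\wedge$ and ``,'' as $*$. The depth of a sequent
or derivation is the largest depth of an antecedent or consequent in it. The
\emph{nesting} of $\Gamma$ is the depth it has after each of its formulas is
replaced by a variable.
\end{definition}
Depth does not depend on order or bracketing, and it does not increase on
passing to a subformula or substructure. By induction on formulas, substituting
formulas of depth at most $d$ for variables raises depth by at most $d$. In
particular, a structure of nesting $n$ whose formulas have depth at most $d$
has depth at most $n+d$.

\section{$D_T$: A Sequent of Depth Two for a Tile System}
\subsection{Tile systems and consistent families}
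Put $a=(1,0)$, $b=(0,1)$ and $Q_r=\{-r,\dots,r\}^2$. The letter $c$ ranges over
$\{a,b\}$.

\begin{definition}[Tile systems]
A \emph{tile system} is a finite nonempty set $T$ with relations
$C_a,C_b\subseteq T\times T$. A \emph{tiling} of $A\subseteq\mathbb Z^2$ is a
map $\tau:A\to T$ such that $(\tau(x),\tau(x+c))\in C_c$ whenever
$x,x+c\in A$.
\end{definition}
We use two classical facts. It is undecidable whether a given tile system tiles
$\mathbb Z^2$ \cite{Ber}. By compactness, a system that does not tile
$\mathbb Z^2$ fails to tile some finite square.

\begin{definition}[Consistent families]
Let $p,q$ be tilings of $Q_r$ and let $u\in\mathbb N^2$. We write $p\to_u q$ if
$q(x)=p(x+u)$ whenever $x,x+u\in Q_r$. Then $q$ is a \emph{$u$-successor} of
$p$, and $p$ is a \emph{$u$-predecessor} of $q$. A \emph{consistent family of
radius $r$} is a nonempty set $\Pat$ of tilings of $Q_r$ each of which has a
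$c$-successor and a $c$-predecessor in $\Pat$, for both $c=a$ and $c=b$.
\end{definition}
For $u,v\in\mathbb N^2$, if $x$ and $x+u+v$ lie in $Q_r$, then so does $x+v$.
Hence
\begin{equation}\label{eq:comp}
p\to_u p'\to_v q\quad\text{implies}\quad p\to_{u+v}q .
\end{equation}
So within a consistent family, $u$-successors and $u$-predecessors exist for
all $u\in\mathbb N^2$.

\begin{lemma}[Large squares give consistent families]\label{lem:family}
Let $M=|T|^{(2r+1)^2}$. If $T$ tiles $Q_{r+M}$, then $T$ has a consistent
family of radius $r$.
\end{lemma}
\begin{proof}
Let $\Pat_i$ be the set of restrictions to $Q_r$ of tilings of $Q_{r+i}$. Then
$\Pat_0\supseteq\dots\supseteq\Pat_M\neq\emptyset$ and $|\Pat_0|\le M$. So
$\Pat_i=\Pat_{i+1}$ for some $i<M$. Each $p\in\Pat_i$ then extends to a tiling
$\tau$ of $Q_{r+i+1}$. The maps $x\mapsto\tau(x\pm c)$ tile $Q_{r+i}$, and
their restrictions to $Q_r$ are a $c$-successor and a $c$-predecessor of $p$ in
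$\Pat_i$. \qed
\end{proof}

\subsection{The sequents and their derivations}
\begin{definition}[The sequent $D_T$]
Take $a$, $b$, $j$ and the tiles $t\in T$ as distinct variables, and put
$g=\bigvee_{t\in T}t$. Let $R$ be the conjunction of the formulas
\begin{align}
&g\supset\neg(c\wand\neg g)&&\text{for }c\in\{a,b\},\tag{R1}\\
&(g*b)\supset(g\vee j),\tag{R2}\\
&\neg((j*a)\wedge g),\tag{R3}\\
&\neg((t*c)\wedge t')&&\text{for }c\in\{a,b\}\text{ and }(t,t')\notin C_c.\tag{R4}
\end{align}
Put $\Theta=\top\wand R$. The sequent $D_T$ is $\ \Theta;g\vdash\bot$.
\end{definition}
The sequent $D_T$ has depth two and size $O(|T|^2)$. Informally, (R1) extends a
path of tiles by one step, and (R4) forbids mismatches. By (R2) and (R3), the
middle point of a $b$-step followed by an $a$-step carries a tile whenever both
end points do. One can therefore lay out a path and sweep it across a square by
exchanging consecutive steps. This use of associativity to fill a grid is due
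to \cite{GJKR}. We carry it out inside \LBI.

\begin{proposition}[Derivability of $D_T$]\label{prop:upper}
If $n\ge1$ and $T$ does not tile $\{0,\dots,n\}^2$, then $D_T$ has a cut-free
derivation of depth at most $2n+2$.
\end{proposition}
\begin{proof}
A path of $2n$ steps is stored in a structure of nesting $2n$, and we argue by
induction on the area that remains to be swept. See Appendix~A. \qed
\end{proof}

\section{Main Properties of $D_T$}
In Sections 4.1--4.3 we fix a tile system $T$ with a consistent family $\Pat$
of radius $r\ge2$. We call the members of $\Pat$ \emph{patterns}. Successors
and predecessors are always taken in $\Pat$.

\subsection{An almost associative product}
\begin{definition}[Worlds and products]
The set $W$ of \emph{worlds} is the disjoint union of:
\begin{itemize}
\item the \emph{steps} $u=(u_1,u_2)\in\mathbb N^2$ with $u_1+u_2\le5$, of
weight $|u|=u_1+u_2$;
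\item the patterns, each of weight $3$;
\item two \emph{markers} $j_4$ and $j_5$, of weights $4$ and $5$.
\end{itemize}
Let $m$ be a finite multiset of worlds, of total weight $|m|$. If $|m|\ge6$,
put $\Pi(m)=W$. Otherwise at most one member of $m$ is not a step. With $u$ the
sum of the steps in $m$, put
\[
\Pi(m)=\begin{cases}
\{u\}&\text{if $m$ consists of steps},\\
\{j_{i+|u|}\}&\text{if $m$ contains the marker $j_i$},\\
\{q\in\Pat:p\to_u q\}\cup\{j_i:4\le i\le3+|u|\}
  &\text{if $m$ contains the pattern $p$}.
\end{cases}
\]
For $X_1,\dots,X_n\subseteq W$, let $\Pi(X_1,\dots,X_n)$ be the union of all
$\Pi(x_1,\dots,x_n)$ with $x_i\in X_i$. Put
$X\wand Z=\{w\in W:\Pi(\{w\},X)\subseteq Z\}$.
\end{definition}
We use $\alpha,\beta,\xi$ for finite, possibly empty multisets of subsets of
$W$, and a comma for multiset union. The product preserves unions in each
argument. Also $\Pi(X)=X$ and $\Pi(\xi,\{0\})=\Pi(\xi)$, where $0$ is the zero
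step.

The markers count the steps that a pattern has taken, and a third step makes
the product all of $W$. Only an additive connective, which can remove the
markers, lets a formula follow a path further.

\begin{definition}[Local sets]
For $k\le r$, a set $Z\subseteq W$ is \emph{$k$-local} if any two patterns that
agree on $Q_k$ are both in $Z$ or both outside it. A set is \emph{local} if it
is $(r-1)$-local.
\end{definition}
The $k$-local sets are closed under Boolean operations, and they are $k'$-local
for $k\le k'\le r$.

\begin{lemma}[Regrouping and locality]\label{lem:prod}
\begin{enumerate}
\item $\Pi(\xi,\Pi(\alpha))\subseteq\Pi(\xi,\alpha)$.
\item If $\Pi(\alpha)\subseteq Z$ and $Z$ is local, then
$\Pi(\xi,\alpha)\subseteq\Pi(\xi,Z)$.
\item If $k+2\le r$ and all members of $\alpha$ are $k$-local, then
$\Pi(\alpha)$ is $(k+2)$-local.
\item If $k+2\le r$ and $Z$ is $k$-local, then $X\wand Z$ is $(k+2)$-local.
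\end{enumerate}
\end{lemma}
\begin{proof}
By cases on the weights. See Appendix~B. \qed
\end{proof}
Parts 1 and 2 give the amount of associativity that we have:
\begin{equation}\label{eq:assoc}
\Pi(\xi,\Pi(\alpha))=\Pi(\xi,\alpha)\qquad\text{whenever $\Pi(\alpha)$ is local.}
\end{equation}

\subsection{Values of formulas and structures}
\begin{definition}[Values of formulas]
Put $\val a=\{a\}$, $\val b=\{b\}$, $\val j=\{j_4\}$ and
$\val t=\{p\in\Pat:p(0)=t\}$ for $t\in T$. Other variables have value
$\emptyset$. The connectives $\top,\bot,\wedge,\vee,\supset$ are interpreted as
the Boolean operations on subsets of $W$. Finally,
\[
\val\I=\{0\},\qquad\val{F*G}=\Pi(\val F,\val G),\qquad
\val{F\wand G}=\val F\wand\val G .
\]
\end{definition}
Structures need more care, because in the cut-free result only the
\emph{contracted} structures will be assumed shallow. The others may be deep.
They may be rebracketed, and $\mathrm{EqAnt}_1$ may attach $\top$ to any part
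of them. We therefore evaluate each multiplicative layer by one product, and we
ignore trivial additive components.

\begin{definition}[Values of structures]
A structure is \emph{inert} if each of its formulas is $\top$ or $\I$. By
recursion we assign to $\Gamma$ a multiset $\fac\Gamma$ of subsets of $W$, and
the value $\val\Gamma=\Pi(\fac\Gamma)$. We call $\Gamma$ \emph{void} if it is
inert and $\val\Gamma=W$.
\begin{itemize}
\item $\fac F$ has the single member $\val F$.
\item $\fac{\Delta,\Sigma}$ is the multiset union of $\fac\Delta$ and
$\fac\Sigma$.
\item If exactly one of $\Delta$ and $\Sigma$ is void, $\fac{\Delta;\Sigma}$ is
the multiset assigned to the other. Otherwise $\fac{\Delta;\Sigma}$ has the
single member $\val\Delta\cap\val\Sigma$.
\end{itemize}
A sequent $\Gamma\vdash F$ is \emph{true} if $\val\Gamma\subseteq\val F$.
\end{definition}
In every case $\val{\Delta;\Sigma}=\val\Delta\cap\val\Sigma$, so
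$\Delta;\Sigma$ is void exactly when both components are. Now take
$\Delta_1;\dots;\Delta_n$ with $n\ge2$, in any bracketing. Its multiset is
$\fac{\Delta_i}$ if $\Delta_i$ is the only non-void component, and otherwise has
the single member $\bigcap_i\val{\Delta_i}$. Hence $\fac\Gamma$ respects
associativity and commutativity of both structural connectives.

\begin{lemma}[Shallow values are local]\label{lem:local}
If $2\dep(F)<r$, then $\val F$ is $2\dep(F)$-local. If $2\dep(\Gamma)<r$, then
$\val\Gamma=\val{\widehat\Gamma}$ for every bracketing of $\Gamma$, and so
$\val\Gamma$ is local.
\end{lemma}
\begin{proof}
We prove the first claim by induction on $F$, together with the claim that
$\val F$ is the product of the values of the factors of $F$. Variables and
constants are $0$-local. The additive cases are immediate, and
Lemma~\ref{lem:prod}(4) handles $\wand$. Let $F=G*H$, and let $\alpha,\beta$
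consist of the values of the factors of $G,H$. By induction,
$\val G=\Pi(\alpha)$ and $\val H=\Pi(\beta)$ are local. Two uses of
\eqref{eq:assoc} give $\val F=\Pi(\alpha,\beta)$. All members of $\alpha,\beta$
are $(2\dep(F)-2)$-local, so Lemma~\ref{lem:prod}(3) applies.

The second claim follows by induction on $\Gamma$. The case of ``;'' is clear.
For $\Gamma=(\Delta,\Sigma)$, the values of $\Delta$ and $\Sigma$ are local, so
\eqref{eq:assoc} gives $\val\Gamma=\Pi(\val\Delta,\val\Sigma)$. \qed
\end{proof}

\subsection{Soundness of restricted derivations}
\begin{proposition}[Restricted soundness]\label{prop:sound}
Let $2d<r$. The end sequent of a derivation is true in each of the following
cases.
\begin{enumerate}
\item[(a)] The derivation has depth at most $d$.
\item[(b)] The derivation is cut-free, and all its formulas and all the
structures that it contracts have depth at most $d$.
\end{enumerate}
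\end{proposition}
\begin{proof}
By induction on the derivation. See Appendix~C. \qed
\end{proof}

\begin{lemma}[Failure of $D_T$]\label{lem:false}
$D_T$ is not true.
\end{lemma}
\begin{proof}
We have $\val g=\Pat$, and we check that each conjunct of $R$ has value $W$.
Every pattern has a $c$-successor and so lies outside $\val{c\wand\neg g}$.
This gives (R1). Next, $\val{g*b}\subseteq\Pat\cup\{j_4\}$ gives (R2), and
$\val{j*a}=\{j_5\}$ gives (R3). If $q\in\val{t*c}\cap\val{t'}$, then
$p\to_c q$ for a pattern $p$ with $p(0)=t$ and $p(c)=q(0)=t'$. As $p$ is a
tiling, $(t,t')\in C_c$. This gives (R4). Thus $\val R=W$ and $\val\Theta=W$,
so $\val{\Theta;g}=\Pat\ne\emptyset$. \qed
\end{proof}

\subsection{The lower bounds}
\begin{proposition}[Radius forces depth]\label{prop:lower}
Let $d\ge2$, and let $T$ have a consistent family of radius $2d+1$. Then every
derivation of $D_T$ has depth greater than $d$, and every cut-free derivation
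of $D_T$ contracts a structure of nesting greater than $d-2$.
\end{proposition}
\begin{proof}
The first claim follows from Proposition~\ref{prop:sound}(a) and
Lemma~\ref{lem:false}. In a cut-free derivation of $D_T$, each formula is
$\top$, $\I$ or a subformula of $D_T$, so it has depth at most two. If all
contracted structures had nesting at most $d-2$, they would have depth at most
$d$. By Proposition~\ref{prop:sound}(b), $D_T$ would then be true. \qed
\end{proof}

\begin{theorem}[No computable bound]\label{thm:main}
For every computable $f:\mathbb N\to\mathbb N$ there is a sequent $D$ of depth
two, derivable in {\LBI} without Cut, such that:
\begin{enumerate}
\item every derivation of $D$ has depth greater than $f(|D|)$;
\item every cut-free derivation of $D$ contracts a structure of nesting greater
than $f(|D|)$.
\end{enumerate}
\end{theorem}
\begin{proof}
From a tile system $T$ we can compute $d=f(|D_T|)+2$, $r=2d+1$ and
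$M=|T|^{(2r+1)^2}$, and then decide whether $T$ tiles $Q_{r+M}$. Every system
that tiles the plane passes this test. Since tiling the plane is undecidable,
some $T$ passes the test and does not tile the plane. For this $T$,
Proposition~\ref{prop:upper} gives a cut-free derivation of $D_T$.
Lemma~\ref{lem:family} and Proposition~\ref{prop:lower} give both bounds. \qed
\end{proof}

Tseitin's parity contradictions on a grid \cite{Tse} supply explicit examples,
on which our bounds are tight up to a constant factor.

\begin{theorem}[An explicit hierarchy]\label{thm:explicit}
For each $d\ge2$ there is an explicit sequent of depth two and size $O(d^4)$
that has a cut-free derivation of depth at most $16d+14$. All its derivations
have depth greater than $d$, and all its cut-free derivations contract a
structure of nesting greater than $d-2$.
\end{theorem}
\begin{proof}
Put $n=4d+4$. A tile consists of a position in the block $\{0,\dots,n-1\}^2$ and
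a bit on each of its four sides. Sides on the boundary of the block carry $0$.
The sum of the four bits is odd at position $(0,0)$ and even elsewhere. Let
$(t,t')\in C_c$ if the position of $t'$ is that of $t$ plus $c$, modulo $n$, and
the facing sides carry the same bit. There are at most $16n^2$ tiles, so $D_T$
has size $O(d^4)$.

A tiling of $\{0,\dots,2n-2\}^2$ would contain a complete block. The sum of all
bits in that block would be odd by the parity conditions, and even because
inner sides are counted twice. So there is no such tiling, and
Proposition~\ref{prop:upper} gives depth at most $4n-2=16d+14$.

Next, any tiling of a rectangle of height less than $n$ extends by one column,
on either side. The positions in the new column are forced, and so are the bits
facing the old tiles. Put $0$ on the opposite sides. Block boundaries cut the
column into segments. Each segment is shorter than $n$, so one of its two ends
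is not on a block boundary. Put $0$ at the other end, and move along the
segment, choosing each next bit to meet the parity condition of the current
tile. The last bit is unconstrained, so this succeeds.

The same procedure produces a first column, and the argument for rows is
symmetric. For $r=2d+1$ we have $2r+1<n$. Hence the set of all tilings of $Q_r$
is a consistent family, and Proposition~\ref{prop:lower} applies. \qed
\end{proof}

\begin{remark}
Cut-freeness is needed in the claims about contraction. The derivation in
Appendix~A uses Ctr only to pass upwards from $\Gamma(\Delta)$ to
$\Gamma(\Delta;R)$, where $\Delta\vdash R$ is derivable without Ctr. One can
instead use $\mathrm{EqAnt}_1$, a cut with $\top\vdash R\supset R$, and
${\supset}L$. So cuts of depth one remove all instances of Ctr from it. The deep
structure $\Delta$ is then shared between the premises of ${\supset}L$.
\end{remark}

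\subsection{Consequences for other calculi}
Theorem~\ref{thm:main}(2) limits every absorption of contraction whose rules
expand into cut-free \LBI. Each inference of {\LBIZ} expands in this way. Its
${\supset}L$ and ${\wand}L$ need one instance of Ctr, on the structure that they
copy, and its other rules need none. No complete calculus with such expansions
can confine its copying to structures of computably bounded
nesting.\footnote{We do not rely on the completeness of \LBIZ. As we read the
arXiv version of \cite{Ari}, its ${\wand}L$ needs an amendment. It is the only
rule applicable to $p_1,(p_2;(p_3,(p_1*p_3)\wand p_4))\vdash p_4$, and it cannot
pass $p_1$ to its left premise, although {\LBI} derives this sequent. The bound
applies to any amendment that expands in the same way.}

Theorem~\ref{thm:main}(1) applies far more widely.

\begin{definition}[Schematic calculi]
Consider a calculus whose lines are read as {\BI} sequents, and measure depth
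through this reading. The calculus is \emph{schematic} if there is a finite list
of rules such that:
\begin{itemize}
\item the conclusion of each rule is derivable from its premises in {\LBI} with
Cut;
\item every inference of the calculus reads as a substitution instance of a rule
on the list.
\end{itemize}
Here we identify $\Gamma$ with $\widehat\Gamma$, and we take formulas up to
associativity and commutativity of $\wedge$, $\vee$ and $*$.
\end{definition}

\begin{corollary}[Independence of the calculus]\label{cor:any}
For every schematic calculus and every computable $f$, some \LBI-derivable
sequent $D$ of depth two has no derivation of depth at most $f(|D|)$ in that
calculus.
\end{corollary}
\begin{proof}
Fix an \LBI-derivation of each rule on the list. In an instance of depth at most
$d$, the substituted formulas have depth at most $d$. Substituting them into the
fixed derivation raises its depth by at most $d$. The identifications are
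derivable with Cut at the cost of at most one further level. So there is a
constant $e$ such that derivations of depth $d$ translate into \LBI-derivations
of depth at most $d+e$. Apply Theorem~\ref{thm:main}(1) to $f+e$. \qed
\end{proof}

Suppose that the depth of each line of a schematic calculus exceeds that of its
formulas by at most a constant. This holds for flat sequents, for sequents with
a fixed number of flat zones, and for structures of bounded nesting. By
Corollary~\ref{cor:any}, the calculus cannot both be complete for {\BI} and have
the subformula property.

Finally, the axioms $\neg\neg F\vdash F$ are true in our model. So
Theorem~\ref{thm:main}(1) and Corollary~\ref{cor:any} remain valid when they are
added to \LBI, that is, for Boolean \BI.

\section{Conclusion}
Arisaka showed that cut-free {\LBI} must contract more than formulas. We have
shown that it must contract structures whose nesting exceeds every computable
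bound, and that neither cuts nor finitely many derivable rules restore a
computable bound on depth.

The closest work is that of Galatos et al.\ \cite{GJKR}, from which we took the
idea of building a path and filling in a grid by associativity. Their
countermodels are {\BI} algebras obtained from tilings of the plane, and so
refute only underivable sequents. Ours have to refute derivable sequents while
respecting all shallow reasoning, however wide.

Tiu \cite{Tiu} proved that the system BV needs rules that apply at unbounded
depth. His witnesses are themselves increasingly deep, whereas ours have depth
two. Theorem~\ref{thm:main}(1) is a strong failure of an analogue of the bounded
proof property, studied for modal logics by Bezhanishvili and Ghilardi
\cite{BG}. For modal depth, each level contains finitely many inequivalent
formulas over given variables, so undecidability alone refutes the property.
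That argument is not available for our measure. The use of locally consistent
families against restricted proofs is familiar from resolution width \cite{AD}.

We leave three questions open: what happens for end sequents of depth one,
whether Corollary~\ref{cor:any} extends to rules that are only admissible, and
whether Theorem~\ref{thm:main}(1) survives if any combination of $*$ and $\wand$
counts as a single layer.

\section*{Appendix A: Proof of Proposition~\ref{prop:upper}}
Suppose that $\Theta$ is one of the formulas of $\Delta$, and that $F\supset G$
is one of (R1)--(R4). Then the following rule is derivable without Cut:
\[
\frac{\Delta\vdash F\qquad\Gamma(\Delta;G)\vdash H}{\Gamma(\Delta)\vdash H}\ (\dagger)
\]
Reading upwards, contract $\Delta$. In the second copy, weaken away every
additive component beside the branch that leads to $\Theta$. This leaves
$\Theta$ or some $(\Sigma,\Theta)$. In the former case, add $\Sigma=\I$ by
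$\mathrm{EqAnt}_2$. Now ${\wand}L$, with left premise $\Sigma\vdash\top$,
replaces the copy by $R$. Select $F\supset G$ by ${\wedge}L$ and Wk, and apply
${\supset}L$.

A \emph{path} is a sequence $\pi=t_0c_1t_1\cdots c_kt_k$ with $t_i\in T$ and
$c_i\in\{a,b\}$. Its \emph{shape} is the word $c_1\cdots c_k$. Define
\[
B(t_0)=\Theta;t_0,\qquad B(\pi\,c\,t)=(B(\pi),c);t .
\]
If $\pi$ ends in $t$, then $B(\pi)\vdash t$ and $B(\pi)\vdash g$ follow by id,
Wk and ${\vee}R$. Call $\pi$ \emph{refuted} if $B(\pi)\vdash\bot$ has a cut-free
derivation. Below, $\rho$ is a path and $\sigma$ is a possibly empty
continuation.

\begin{enumerate}
\item \emph{If $\rho$ ends in $t$ and $(t,t')\notin C_c$, then
$\rho\,c\,t'\sigma$ is refuted.}

The substructure $\Delta=B(\rho\,c\,t')$ derives $(t*c)\wedge t'$. Apply
$(\dagger)$ to it with (R4), and close with $\bot L$.

\item \emph{If $\pi\,c\,t$ is refuted for every $t\in T$, then $\pi$ is refuted.}

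By ${\vee}L$ we get $(B(\pi),c);g\vdash\bot$. Then ${\supset}R$ and ${\wand}R$
give $B(\pi)\vdash c\wand\neg g$. By ${\supset}L$ and $\bot L$ we get
$B(\pi);\neg(c\wand\neg g)\vdash\bot$. Now apply $(\dagger)$ with (R1).

\item \emph{If $\rho\,b\,s'\,a\,t\,\sigma$ is refuted for every $s'\in T$, then
$\rho\,a\,s\,b\,t\,\sigma$ is refuted.}

Put $\Delta=(B(\rho),b)$. Reading upwards, weaken away $s$. By associativity and
commutativity, the antecedent becomes $\Gamma((\Delta,a);t)$, where $\Gamma(-)$
is determined by $\sigma$. Since $\Delta\vdash g*b$, we may apply $(\dagger)$
with (R2), and then ${\vee}L$. This leaves the antecedents
\[
\Gamma\big(((\Delta;s'),a);t\big)\quad(s'\in T)
\qquad\text{and}\qquad
\Gamma\big(((\Delta;j),a);t\big).
\]
The first kind is $B(\rho\,b\,s'\,a\,t\,\sigma)$. In the last antecedent, the
displayed substructure derives $(j*a)\wedge g$, so $(\dagger)$ with (R3) and
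$\bot L$ close the branch.
\end{enumerate}

A word $w$ with $n$ letters $a$ and $n$ letters $b$ describes a staircase from
$(0,0)$ to $(n,n)$. Let $A_w$ be the set of points of $\{0,\dots,n\}^2$ on or
below it. We claim that for every tiling $\tau$ of $A_w$, the path read off
$\tau$ along $w$ is refuted.

We use downward induction on $|A_w|$. If $w=b^na^n$, then $A_w$ is the whole
square, which has no tiling. Otherwise $w$ has a subword $ab$ of consecutive
letters, starting at some point $x$. Exchanging the two letters gives a word
$w'$ with $A_{w'}=A_w\cup\{x+b\}$. The only neighbours of $x+b$ in $A_w$ are $x$
and $x+a+b$, and both are next to it on the new staircase. Extend $\tau$ by
placing any $s'\in T$ at $x+b$. If the result is a tiling, the new path is
refuted by induction. If not, it is refuted by item~1. Item~3 now proves the
claim.

For $w=a^nb^n$, the set $A_w$ is the staircase itself. So every path of this
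shape is refuted, by the claim or by item~1. Applying item~2 at each of the $2n$
steps, we obtain $\Theta;t\vdash\bot$ for every $t\in T$. Then ${\vee}L$ gives
$D_T$.

Every antecedent in this derivation has nesting at most $2n$, and every formula
has depth at most two. So the depth is at most $2n+2$. \qed

\section*{Appendix B: Proof of Lemma~\ref{lem:prod}}
In parts 1 and 2, let $m$ and $m'$ be multisets obtained by choosing one world
from each member of $\xi$ and of $\alpha$, respectively.

\paragraph{Part 1.}
Let $y\in\Pi(m')$. We show $\Pi(m,y)\subseteq\Pi(m,m')$. This is trivial if
$|m|+|m'|\ge6$, so assume otherwise. If $m'$ contains no pattern, the two sides
are equal by definition.

Suppose that $m'$ consists of a pattern $p$ and steps with sum $u$. Then $m$
consists of steps, with sum $v$ say. If $y$ is a pattern, the patterns in
$\Pi(m,y)$ lie in $\Pi(m,m')$ by \eqref{eq:comp}, and its markers have weight at
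most $3+|v|\le3+|u+v|$. If $y=j_i$, then $i\le3+|u|$, and
$\Pi(m,y)=\{j_{i+|v|}\}\subseteq\Pi(m,m')$.

\paragraph{Part 2.}
We have $\Pi(m')\subseteq Z$. Given $z\in\Pi(m,m')$, we find $y\in Z$ with
$z\in\Pi(m,y)$. If $|m|=0$, take $y=z$. So let $|m|\ge1$. If $|m'|\ge6$, then
$Z=W$, and $y=j_5$ works.

Let $|m'|\le5$. Then $\Pi(m')$ contains a world $y_0$ of weight exactly $|m'|$.
We have $\Pi(m,y_0)=\Pi(m,m')$ if $|m|+|m'|\ge6$, or if $m'$ contains no
pattern, or if $m'$ consists of a pattern and zero steps $0$. In these cases
take $y=y_0$.

In the one remaining case, $m'$ consists of a pattern $p$ and steps with sum
$u$, the multiset $m$ consists of steps with sum $v$, and $|u|=|v|=1$. Let $p'$
be a $u$-successor of $p$. Both $p'$ and $j_4$ lie in $\Pi(m')\subseteq Z$.
\begin{itemize}
\item If $z=j_5$, take $y=j_4$.
\item If $z=j_4$, take $y=p'$.
\item If $z$ is a pattern, then $p\to_{u+v}z$. Let $y$ be a $v$-predecessor of
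$z$. For $x\in Q_{r-1}$, both $x-v$ and $x+u$ lie in $Q_r$, so
\[
y(x)=z(x-v)=p(x+u)=p'(x).
\]
Since $Z$ is local and contains $p'$, it contains $y$.
\end{itemize}

\paragraph{Part 3.}
Let $m'$ be chosen from $\alpha$, let $q\in\Pi(m')$ be a pattern, and let the
pattern $q'$ agree with $q$ on $Q_{k+2}$. If $|m'|\ge6$, then $q'\in\Pi(m')$.
Otherwise $m'$ consists of a pattern $p$ and steps with sum $u$, where $|u|\le2$
and $p\to_u q$. Let $p'$ be a $u$-predecessor of $q'$. For $x\in Q_k$,
\[
p'(x)=q'(x-u)=q(x-u)=p(x).
\]
So $p'$ lies in the member of $\alpha$ from which $p$ was chosen. Hence
$q'\in\Pi(\alpha)$.

\paragraph{Part 4.}
Let $p\in X\wand Z$ be a pattern, and let the pattern $p'$ agree with $p$ on
$Q_{k+2}$. Take $w\in X$ and $z\in\Pi(p',w)$. We show $z\in Z$. If $w$ has
weight at least $3$, or if $z$ is not a pattern, then
$z\in\Pi(p,w)\subseteq Z$. Otherwise $w$ is a step of weight at most $2$, and
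$p'\to_w z$. Let $q$ be a $w$-successor of $p$. Then $q\in Z$, and
$q(x)=p(x+w)=p'(x+w)=z(x)$ for $x\in Q_k$. Hence $z\in Z$. \qed

\section*{Appendix C: Proof of Proposition~\ref{prop:sound}}
Say that $\Delta$ is \emph{covered} by $\Delta_1,\dots,\Delta_n$ (a list of
$n\ge0$ structures) if:
\begin{enumerate}
\item[(i)] $\Pi(\xi,\fac\Delta)\subseteq\bigcup_i\Pi(\xi,\fac{\Delta_i})$ for
all $\xi$;
\item[(ii)] if $\Delta$ is inert, then $n=1$ and $\Delta_1$ is inert.
\end{enumerate}
Taking $\xi$ empty in (i) gives $\val\Delta\subseteq\bigcup_i\val{\Delta_i}$. We
use three facts.
\begin{description}
\item[(C1)] If $\fac\Delta$ has one member and
$\val\Delta\subseteq\bigcup_i\val{\Delta_i}$, then (i) holds. This follows from
preservation of unions and Lemma~\ref{lem:prod}(1).
\item[(C2)] If $\val\Delta\subseteq Z\subseteq\val{\Delta_1}$ for a local $Z$,
then (i) holds. This follows from Lemma~\ref{lem:prod}(2) and then
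Lemma~\ref{lem:prod}(1).
\item[(C3)] If $\Sigma$ is void, then
$\Pi(\xi,\fac{\Delta;\Sigma})=\Pi(\xi,\fac\Delta)$. For non-void $\Delta$ this
holds by definition. For void $\Delta$ it follows from \eqref{eq:assoc}, since
$W$ is local.
\end{description}

\paragraph{Covering is preserved by contexts.}
Let $\Delta$ be covered by the $\Delta_i$. We show that $\Gamma(\Delta)$ is
covered by the $\Gamma(\Delta_i)$. Condition (ii) is clear. For (i), by
induction it suffices to treat the contexts $(-,\Sigma)$ and $(-;\Sigma)$. For
the first, add $\fac\Sigma$ to $\xi$. For the second there are three cases.
\begin{itemize}
\item If $\Sigma$ is void, apply (C3) on both sides.
\item If $\Delta$ is void and $\Sigma$ is not, then $n=1$ and $\Delta_1$ is
inert with value $W$. So $\fac{\Delta;\Sigma}=\fac\Sigma=\fac{\Delta_1;\Sigma}$.
\item If neither is void, then $\fac{\Delta;\Sigma}$ has the one member
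$\val\Delta\cap\val\Sigma\subseteq\bigcup_i\val{\Delta_i;\Sigma}$. Apply (C1).
\end{itemize}

\paragraph{The induction.}
In both cases (a) and (b), Lemma~\ref{lem:local} shows that every formula and
every contracted structure in the derivation has a local value. We check that
each inference preserves truth.

A left or structural rule other than Cut has a conclusion
$\Gamma(\Delta)\vdash H$ and premises $\Gamma(\Delta_i)\vdash H$. The rules
${\supset}L$ and ${\wand}L$ have a left premise as well. It suffices to show
that $\Delta$ is covered by the $\Delta_i$. Condition (ii) always holds: in a
logical rule $\Delta$ is not inert, and the structural rules preserve inertness
upwards. We check (i).
\begin{enumerate}
\item $\bot L$, ${\wedge}L$, ${\vee}L$, ${*}L$. Here $\Delta$ is a formula with
value $\bigcup_i\val{\Delta_i}$, where $n=0$ for $\bot L$. Apply (C1).
\item ${\supset}L$. Here $\Delta=(\Sigma;F\supset G)$ and
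$\Delta_1=(\Sigma;G)$. The left premise gives $\val\Sigma\subseteq\val F$, so
$\val\Delta\subseteq\val{\Delta_1}$. Whether or not $\Sigma$ is void,
$\fac\Delta$ has one member. Apply (C1).
\item ${\wand}L$. Here $\Delta=(\Sigma,F\wand G)$ and $\Delta_1=G$. The left
premise and Lemma~\ref{lem:prod}(2) give
$\val\Delta\subseteq\Pi(\val F,\val{F\wand G})\subseteq\val G$. Apply (C2) with
$Z=\val G$.
\item Wk. Here $\Delta=(\Delta_1;\Sigma)$. If $\Sigma$ is void, apply (C3). If
$\Delta_1$ is void, apply (C2) with $Z=W$. Otherwise apply (C1).
\item Ctr. Here $\Delta_1=(\Delta;\Delta)$. Apply (C2) with $Z=\val\Delta$,
which is local.
\item $\mathrm{EqAnt}_1$ and $\mathrm{EqAnt}_2$, in both directions. Use (C3)
and $\Pi(\xi,\{0\})=\Pi(\xi)$, respectively.
\end{enumerate}
The other rules are handled directly.
\begin{enumerate}
\setcounter{enumi}{6}
\item id, $\top R$, ${\wedge}R$, ${\vee}R$ and ${\supset}R$ are immediate, using
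$\val{\Gamma;F}=\val\Gamma\cap\val F$ for the last.
\item ${*}R$. Two uses of Lemma~\ref{lem:prod}(2) give
$\Pi(\fac\Gamma,\fac\Delta)\subseteq\Pi(\val F,\val G)$.
\item ${\wand}R$. By Lemma~\ref{lem:prod}(1),
$\Pi(\val\Gamma,\val F)\subseteq\val{\Gamma,F}\subseteq\val G$. So
$\val\Gamma\subseteq\val{F\wand G}$.
\item Cut. This occurs only in case (a), so $\Gamma(\Delta)$, $\Gamma(G)$ and
$\Delta$ have depth at most $d$. By Lemma~\ref{lem:local}, their values are
those of the corresponding formulas. The interpretations of $\wedge$ and $*$ are
monotone, so $\val\Delta\subseteq\val G$ gives
$\val{\Gamma(\Delta)}\subseteq\val{\Gamma(G)}\subseteq\val H$. \qed
\end{enumerate}
\end{document}
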